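\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\dl}{\mathcal{DL}_{\mathbf{D}}^{4,\!\times}}
\newcommand{\sroiq}{\mathcal{SROIQ}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Sx}{\mathcal{S}}
\newcommand{\Ont}{\mathcal{O}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\DT}{\mathcal{D}}
\newcommand{\p}[1]{\mathsf{#1}}
\newtheorem{fact}{Fact}
\newtheorem{procedure}{Procedure}

\title{Query Containment over Fixed Inverse-Free Role Chains is Decidable
Exactly when the Chains are Regular}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The description logic $\dl$ admits arbitrary role chain axioms, whereas
$\sroiq$ imposes an ordering condition that makes them regular. We prove that
regularity is necessary, as well as sufficient, for three reasoning problems.
Fix any finite set $\R$ of role chain axioms without inverse roles. Let
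ontologies add further role axioms, possibly with inverses, that obey the
ordering condition with the roles of $\R$ forming a single level. Then
conjunctive query containment and query emptiness for Horn ontologies (both
relative to a given ABox signature), and finite consistency for $\sroiq$, are
each decidable if and only if $\R$ is regular.

The result is obtained by running an automata learning procedure on a
non-regular target. Its failures yield pairwise incompatible codes for the
natural numbers, and each code is simple enough to be recognized by computing
with the preceding ones.
\end{abstract}

\section{Introduction}

A role inclusion axiom $r_1\ldots r_n\sqsubseteq r$ can be read as a
context-free production $r\to r_1\ldots r_n$. A set of such axioms is called
\emph{regular} if every role generates a regular language. Unrestricted role
chains make basic modal and description logics undecidable
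\cite{BGM98,Dem01,HS04}, while regular ones can be replaced by finite automata
\cite{Dem01,DdN05,HS04}. For this reason $\sroiq$, on which OWL~2 is based,
requires the axioms to respect an ordering of the roles \cite{HKS06}. In
\cite{Kaz10} a more generous condition has been proposed, which still
guarantees regularity.

The logic $\dl$ of Cantone, Nicolosi-Asmundo, and Santamaria \cite{CNS16} makes
the opposite choice. It drops the ordering condition, and keeps Conjunctive
Query Answering (CQA) decidable by giving up existential restrictions on the
right-hand side of inclusions. This raises the question of what the
non-regular chains cost. The undecidability proofs cited above use grammars
designed for the purpose, and do not exclude that many other non-regular sets
are as harmless as the regular ones. Indeed, propositional dynamic logic stays
decidable with visibly pushdown programs \cite{LLS07}, although some of its
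extensions do not \cite{Bed23}.

In this paper we fix an \emph{arbitrary} finite set $\R$ of inverse-free role
chains and allow it to be combined with role axioms of the kind admitted by
$\sroiq$. We consider query containment \cite{BLW12} and query emptiness
\cite{BBLW16} for Horn ontologies that can be written in $\dl$, and consistency
over finite models for $\sroiq$. We prove that each of these problems is
decidable exactly when $\R$ is regular (Theorem~\ref{main}). No assumption such
as linearity, determinism, or unambiguity is made on $\R$. Thus, for these
services, the ordering condition cannot be relaxed so as to admit even one
non-regular inverse-free set of chains as a level. We do not settle the case of
inverses inside $\R$, nor consistency over unrestricted models.

Containment of chain Datalog queries has long been known to be undecidable when
the grammars are part of the input \cite{Shm93}. The closest published results
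we know that concern \emph{every} non-regular language are the following. In
\cite{ZKL17} it has been proved that any non-regular language generates the
arithmetical hierarchy by rational transductions and Boolean operations. In
\cite{JS21} it has been proved that $\{0^n1^n : n\ge1\}$ has a finite-state
truth-table reduction to every non-regular deterministic context-free language.
Both results use membership and non-membership tests. An ontology can forbid a
given path to spell a word of a role's language, but has no direct way of
requiring it to do so. Moreover, a non-regular context-free language can agree
with a small automaton on an enormous range of lengths, as the complement of
the set of computations of a slow machine shows.

Our proof exploits the fact that all the roles of $\R$, and not just a start
symbol, are visible to the ontology. Their languages are the unique solution of
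a system of equations, and this allows us to refute any candidate automaton in
polynomial time. We feed the refutations to Angluin's learning algorithm
\cite{Ang87}, in the form given in \cite{RS93,KV94}, and turn its successive
states into codes for the natural numbers. The codes are then used to define
their own successor relation, a bootstrapping similar in spirit to the
yardsticks of \cite{Sto74}.

\section{Preliminaries}

\subsection{Role chains}

A \emph{role} is a role name $r$ or its inverse $r^-$. A \emph{role inclusion
axiom} (RIA) has the form $r_1\ldots r_n\sqsubseteq r$, with $n\ge1$, and states
that the composition of $r_1,\ldots,r_n$ is included in $r$. Given a finite set
of RIAs, we associate with each of them the productions $r\to r_1\ldots r_n$
and $r^-\to r_n^-\ldots r_1^-$. The \emph{language} of a role $r$ consists of all
the words over roles derivable from $r$, including $r$ itself. When an
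edge-labelled graph is closed under the RIAs, a pair $(x,y)$ is put in $r$ iff
some walk from $x$ to $y$ spells a word of the language of $r$
(cf.\ \cite[Theorem~2]{DdN05}).

Throughout the paper, $\R$ is a \emph{fixed} finite set of RIAs in which no
inverse occurs, $\Sigma$ is the set of its role names, and $L_a\subseteq
\Sigma^+$ is the language of $a\in\Sigma$ with respect to $\R$. We say that $\R$
is \emph{regular} if $L_a$ is regular for every $a\in\Sigma$.

A finite set $\Sx$ of RIAs, possibly with inverses, is \emph{admissible} if
role names can be given ranks in $\mathbb N$, with $r^-$ having the rank of
$r$, so that:
\begin{itemize}
\item[-] all the names in $\Sigma$ have the same rank;
\item[-] every RIA of $\Sx$ has one of the forms
\[
s_1\ldots s_n\sqsubseteq r,\quad rs_1\ldots s_n\sqsubseteq r,\quad
s_1\ldots s_nr\sqsubseteq r,\quad rr\sqsubseteq r,\quad r^-\sqsubseteq r,
\]
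where $r$ is a role name and each $s_j$ has smaller rank than $r$;
\item[-] only the first form is used when $r\in\Sigma$.
\end{itemize}
These are the five forms of \cite{HKS06}, with $\R$ inserted as one level of
the ordering.

\begin{lemma}\label{automata}
If $\R$ is regular, then from an admissible $\Sx$ one can compute finite
automata for the languages of all roles with respect to $\R\cup\Sx$.
\end{lemma}
\begin{proof}
We proceed by induction on the rank. For a name outside $\Sigma$, the
construction of \cite{HS04,HKS06} builds the automaton from those of the roles
of smaller rank. The language of $a\in\Sigma$ is obtained from $L_a$ by
substituting for each letter $b$ the union of $\{b\}$ and of the products of
the languages of $s_1,\ldots,s_n$, for all $s_1\ldots s_n\sqsubseteq b$ in $\Sx$.
This is a regular substitution. The languages of inverse roles are obtained by
mirroring. \qed
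\end{proof}

\subsection{Ontologies over $\R$}

A \emph{Horn ontology over $\R$} is a set $\Ont=\R\cup\Sx\cup\mathcal T$, where
$\Sx$ is admissible and $\mathcal T$ is a finite set of inclusions
$C\sqsubseteq A$ and $C\sqsubseteq\bot$. Here $A$ is a concept name and
\[
C,C'\ \longrightarrow\ \top\mid A\mid C\sqcap C'\mid\exists r.C ,
\]
with $r$ a role. Once its subconcepts have been named, such an ontology is a
$\dl$-knowledge base. Every ABox consistent with $\Ont$ has a least model, whose
domain consists of the individuals of the ABox.

For a finite set $\Xi$ of concept and role names, a \emph{$\Xi$-ABox} is a
finite set of assertions $A(c)$ and $r(c,d)$ with $A,r\in\Xi$. A
\emph{conjunctive query} is a conjunction of atoms $A(x)$ and $r(x,y)$, some of
whose variables are existentially quantified. Its \emph{certain answers} are
the tuples of individuals that satisfy it in all the models of the ontology and
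the ABox.

A \emph{$\sroiq$-knowledge base over $\R$} is defined as in \cite{HKS06}, except
that its RIAs, including those expressing symmetry and transitivity, form a set
$\R\cup\Sx$ with $\Sx$ admissible. The usual restrictions to simple roles apply
with respect to $\R\cup\Sx$.

\begin{fact}[\cite{Kaz08,Pra05}]\label{finite}
It is decidable whether a knowledge base has a finite model, provided that it
satisfies all the conditions of $\sroiq$ other than the ordering condition and
that finite automata for the languages of its roles are given.
\end{fact}
Indeed, the elimination of role chains in \cite{Kaz08} uses the ordering only to
obtain the automata, and it preserves the domains of models. Its result
translates into two-variable logic with counting, whose finite satisfiability
problem is decidable \cite{Pra05}.

\subsection{Datalog}

We use Datalog without negation, constants, or built-in equality. Variables
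range over all the elements of the input structure. An \emph{expansion} $\tau$
of a program is a finite tree labelled by rules, with a rule for the goal
predicate at the root. A node labelled by $\rho$ has one child for each
intensional atom in the body of $\rho$, and this child is labelled by a rule for
the predicate of that atom.

The structure $G(\tau)$ is built on the pairs $(\nu,x)$, where $\nu$ is a node
and $x$ is a variable of its rule. We identify $(\nu,x)$ with $(\nu',x')$
whenever $\nu'$ is the child of $\nu$ for some atom, and $x$ and $x'$ occupy the
same position in that atom and in the head of the rule of $\nu'$, respectively.
The facts of $G(\tau)$ are given by the extensional atoms of the rules. As is
well known, the goal is derived on a structure $G$ iff some $G(\tau)$ maps
homomorphically into $G$, respecting the arguments of the goal.

\begin{fact}[\cite{Cou91}]\label{mso}
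Given a Datalog program and a monadic second-order (MSO) formula
$\varphi(\vec x)$, it is decidable whether $\varphi$ holds of the arguments of the
goal in $G(\tau)$ for all expansions $\tau$.
\end{fact}

An \emph{arithmetic program} is a Datalog program whose extensional predicates
are $\p{Zero}$ and $\p{Succ}$. It is evaluated on $\mathbb N$, or on an initial
segment of $\mathbb N$, with their usual meaning.

\begin{fact}[\cite{Pap85}, see also \cite{DEGV01}]\label{ptime}
Let $P$ be a set of tuples $(i,m_1,\ldots,m_k)$ of natural numbers, with
$m_1,\ldots,m_k\le i$, that is decidable in time polynomial in $i$. Then some
predicate of some arithmetic program denotes $P$ on $\mathbb N$, and denotes
the set of the tuples of $P$ with $i\le N$ on each segment $\{0,\ldots,N\}$.
\end{fact}
The cited theorem says that Datalog expresses every polynomial-time query on
the structures $(\{0,\ldots,i\},\p{Zero},\p{Succ},\p{Max})$. (No negated input
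atoms are needed on these structures, since their order is definable.) To get
the form above, one adds $i$ as an argument to all intensional predicates,
bounds all variables by $i$, and replaces $\p{Max}(m)$ with $i\le m$.

\section{Query containment over a fixed set of role chains}

We consider the following problems. In each of them $\R$ is fixed and
everything else is part of the input.
\begin{itemize}
\item[-] \emph{Query containment.} Given a Horn ontology $\Ont$ over $\R$, a
signature $\Xi$, and conjunctive queries $q_1,q_2$, is every certain answer to
$q_1$ a certain answer to $q_2$, on all $\Xi$-ABoxes consistent with $\Ont$?
\item[-] \emph{Query emptiness.} Given $\Ont$ and $\Xi$ as above and a concept
name $A$, is it the case that $A(x)$ has no certain answer on any $\Xi$-ABox
consistent with $\Ont$?
\item[-] \emph{Finite consistency.} Does a given $\sroiq$-knowledge base over
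$\R$ have a finite model?
\end{itemize}

We shall compare them with an auxiliary problem about graphs. From now on, a
\emph{graph} is a finite structure with a binary relation for each
$a\in\Sigma$, and with unary relations $\p{Beg}$ and $\p{End}_a$, for
$a\in\Sigma$. A graph is \emph{safe} if there is no $a\in\Sigma$ for which a
directed walk from a vertex in $\p{Beg}$ to a vertex in $\p{End}_a$ spells a
word of $L_a$. Equivalently, the graph is consistent with $\R$ and the
inclusions
\begin{equation}\label{denial}
\p{Beg}\sqcap\exists a.\p{End}_a\sqsubseteq\bot\qquad(a\in\Sigma).
\end{equation}
The disjoint union $G+G'$ of two safe graphs is safe, and so is every graph
that maps homomorphically into a safe graph. The \emph{safe satisfiability}
problem asks whether a given Datalog program derives its nullary goal on some
safe graph, that is, whether $G(\tau)$ is safe for some expansion $\tau$.

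\begin{lemma}\label{core}
If $\R$ is not regular, then safe satisfiability is undecidable.
\end{lemma}

Lemma~\ref{core} is the main step, and is proved in Sections~\ref{learning}
and~\ref{successor}. It yields the following classification.

\begin{theorem}\label{main}
For every finite set $\R$ of inverse-free RIAs, the following are equivalent:
\begin{itemize}
\item[(a)] $\R$ is regular;
\item[(b)] query containment is decidable for Horn ontologies over $\R$;
\item[(c)] query emptiness is decidable for Horn ontologies over $\R$;
\item[(d)] finite consistency is decidable for $\sroiq$-knowledge bases over
$\R$;
\item[(e)] safe satisfiability is decidable.
\end{itemize}
\end{theorem}

The decidability claims follow from the known results recalled above. For the
converse, we describe the expansions of a Datalog program by tree-shaped
ABoxes, and let admissible RIAs draw $G(\tau)$ on top of the tree $\tau$.

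\begin{proof}
(a)$\Rightarrow$(d) follows from Lemma~\ref{automata} and Fact~\ref{finite}, and
(e)$\Rightarrow$(a) is Lemma~\ref{core}. For (b)$\Rightarrow$(c), observe that
$A(x)$ is empty iff it is contained in $B(x)$, for a concept name $B\ne A$
occurring neither in $\Ont$ nor in $\Xi$.

\smallskip\noindent
(a)$\Rightarrow$(b). By Lemma~\ref{automata}, the closure of every role under
$\R\cup\Sx$ is effectively MSO-definable on $\Xi$-ABoxes. Interpret the roles
by these closures. Let $\varphi(\vec x)$ state that $q_2(\vec x)$ holds under
every interpretation of the concept names that includes the concept assertions
and satisfies $\mathcal T$. This MSO formula holds iff the ABox is inconsistent
with $\Ont$ or $\vec x$ is a certain answer to $q_2$. In particular, it is
preserved by homomorphisms of ABoxes.

On consistent $\Xi$-ABoxes, the certain answers to $q_1$ are computed by a
Datalog program with extensional predicates $\Xi$. We restrict each of its
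variables to the individuals occurring in some assertion, so that its
expansions are $\Xi$-ABoxes. Then containment holds iff all the expansions
satisfy $\varphi$, which is decidable by Fact~\ref{mso}.

\smallskip\noindent
It remains to prove (c)$\Rightarrow$(e) and (d)$\Rightarrow$(e). Let $\Pi$ be a
Datalog program on graphs. We may assume that it has a single rule $\rho_0$ for
its goal. We introduce the following fresh role names:
\begin{itemize}
\item[-] $V_{\rho,x}$, for each rule $\rho$ and each variable $x$ of $\rho$;
\item[-] $H_{\rho,t,\rho'}$, for each intensional body atom $t$ of $\rho$ and
each rule $\rho'$ for the predicate of $t$;
\item[-] a role name $E$.
\end{itemize}
For an expansion $\tau$, the ABox $\A(\tau)$ has as individuals the nodes $\nu$
and the pairs $(\nu,x)$, before any identification. If $\nu$ is labelled by
$\rho$, it contains $V_{\rho,x}(\nu,(\nu,x))$ for every variable $x$ of $\rho$.
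It also contains $H_{\rho,t,\rho'}(\nu,\nu')$ whenever the child $\nu'$ of $\nu$
for $t$ is labelled by $\rho'$.

Let $\Ont_0$ consist of $\R$, the inclusions (\ref{denial}), the RIAs
$EE\sqsubseteq E$ and $E^-\sqsubseteq E$, and the axioms
\[
\begin{array}{ll}
V_{\rho,x}^-\,V_{\rho,x}\sqsubseteq E
  &\text{for each variable $x$ of $\rho$,}\\[2pt]
V_{\rho,x}^-\,H_{\rho,t,\rho'}\,V_{\rho',x'}\sqsubseteq E\quad
  &\text{if $x$, $x'$ have the same position in $t$ and the head of $\rho'$,}\\[2pt]
E\,V_{\rho,x}^-\,V_{\rho,y}\,E\sqsubseteq a
  &\text{for each extensional atom $a(x,y)$ of $\rho$,}\\[2pt]
\exists V_{\rho,x}^-.\top\sqsubseteq P
  &\text{for each extensional atom $P(x)$ of $\rho$.}
\end{array}
\]
The new RIAs are admissible: give rank $0$ to the names $V_{\rho,x}$ and
$H_{\rho,t,\rho'}$, rank $1$ to $E$, and rank $2$ to $\Sigma$. On $\A(\tau)$, the
role $E$ closes to the equivalence relation on pairs whose classes are the
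vertices of $G(\tau)$. The third line then puts an $a$-edge between two pairs iff
$G(\tau)$ has one between their classes. The fourth line puts some member of a
class in $P$ iff the class is in $P$ in $G(\tau)$. Since the words of $L_a$ are
non-empty, it follows that
\begin{equation}\label{link}
\A(\tau)\text{ is consistent with }\Ont_0\iff G(\tau)\text{ is safe.}
\end{equation}

\noindent
(c)$\Rightarrow$(e). Let $\Xi$ consist of the names $V_{\rho,x}$ and
$H_{\rho,t,\rho'}$. Using fresh concept names, extend $\Ont_0$ to a Horn ontology
$\Ont_1$ by the inclusions
\[
\Big(\mathop{\sqcap}_{x}\exists V_{\rho,x}.\top\Big)\sqcap
\Big(\mathop{\sqcap}_{t}B_{\rho,t}\Big)\sqsubseteq A_\rho,\qquad
\exists H_{\rho,t,\rho'}.A_{\rho'}\sqsubseteq B_{\rho,t},
\]
where $x$ and $t$ range over the variables and the intensional body atoms of
$\rho$. These inclusions do not affect consistency. They derive $A_{\rho_0}(c)$
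in a $\Xi$-ABox iff some $\A(\tau)$ maps homomorphically into the ABox with its
root going to $c$. An ABox that maps into a consistent one is consistent. Hence,
by (\ref{link}), the query $A_{\rho_0}(x)$ is non-empty iff some $G(\tau)$ is
safe.

\smallskip\noindent
(d)$\Rightarrow$(e). Take a fresh role name $H$ of rank $1$, and extend $\Ont_0$ by
\begin{gather*}
A_\rho\sqsubseteq\exists V_{\rho,x}.\top,\qquad
A_\rho\sqsubseteq\mathop{\sqcup}_{\rho'}\exists H_{\rho,t,\rho'}.A_{\rho'},\qquad
H_{\rho,t,\rho'}\sqsubseteq H,\\
\top\sqsubseteq{\le_1}H^-.\top,\qquad
c:A_{\rho_0}\sqcap\forall H^-.\bot .
\end{gather*}
The role $H$ is simple, so this is a $\sroiq$-knowledge base over $\R$. If
$G(\tau)$ is safe, the least model of $\A(\tau)$ and $\Ont_0$ extends to a finite
model of it: interpret $c$ as the root, $H$ as the child relation, and $A_\rho$
as the set of the nodes labelled by $\rho$.

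Conversely, take a finite model. Every element has at most one $H$-predecessor
and $c$ has none, so an $H$-path starting at $c$ cannot repeat an element.
Therefore the process of choosing witnesses for the existential restrictions,
starting at $c$, terminates. It yields an expansion $\tau$ and a homomorphism
from $\A(\tau)$ into the model. By (\ref{link}), $G(\tau)$ is safe. \qed
\end{proof}

In \cite{CNS16}, a query is a conjunction of literals, and a substitution is a
solution if the instantiated query and the knowledge base have a common model.
Let \emph{finite CQA} be the problem of computing the solutions, among the
substitutions by individuals of the knowledge base, for which that model can be
chosen finite.

\begin{corollary}
For every finite set $\R$ of inverse-free RIAs, finite CQA for
$\sroiq$-knowledge bases over $\R$ can be solved effectively iff $\R$ is regular.
\end{corollary}
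\begin{proof}
There are finitely many candidate substitutions, and each instantiated query
can be written as a set of $\sroiq$-assertions. Conversely, a knowledge base with
at least one individual has a finite model iff $\top(x)$ has a solution. \qed
\end{proof}

\section{A learning-based procedure}\label{learning}

In this section and the next, \emph{$\R$ is assumed not to be regular}. The
degrees of all polynomials may depend on $\R$. Our aim here is to construct, in
polynomial time, infinitely many safe graphs any two of which become unsafe
when they are glued together.

\subsection{Refuting an automaton}

Let $\Delta=\Sigma\times\{0,1\}$. We regard $(a,1)$ as a \emph{marked} copy of
the letter $a$, and identify $(a,0)$ with $a$. A word over $\Delta$ \emph{spells}
the word obtained by erasing its marks. Define $f:\Delta^*\to\mathcal P(\Sigma)$
by
\[
a\in f(w)\iff
\text{some suffix of $w$ begins with a marked letter and spells a word of $L_a$.}
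\]
The function $f$ is computable in polynomial time by context-free parsing.

By an \emph{automaton} we now mean a deterministic finite automaton over
$\Delta$ with an output in $\mathcal P(\Sigma)$ at each state. It computes the
function that sends a word to the output of the state reached. No automaton
computes $f$, since marking only the first letter would make every $L_a$
regular.

The purpose of the marks is to make concatenation cheap. Deterministic automata
for a product of languages can be exponentially large. Recognizers that take
start signals, on the other hand, can simply be connected in series, as in the
circuits of \cite{FU82}.

For $g:\Delta^*\to\mathcal P(\Sigma)$, $b\in\Sigma$, and $w=d_1\ldots d_m$, let
$g_b(w)$ be the word that has the same spelling as $w$ and whose $t$-th letter
is marked iff $b\in g(d_1\ldots d_{t-1})$. We define a function $\Phi(g)$ as
follows. If $w$ has no mark, then $\Phi(g)(w)=\emptyset$. Otherwise,
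$a\in\Phi(g)(w)$ iff one of the following holds:
\begin{itemize}
\item[(i)] the last letter of $w$ is marked and spells a one-letter word of
$L_a$;
\item[(ii)] $\R$ contains an RIA $b_1\ldots b_k\sqsubseteq c$, with $k\ge2$ and
$c\in L_a$, such that
\[
b_k\in g\big(g_{b_{k-1}}(\cdots g_{b_1}(w)\cdots)\big).
\]
\end{itemize}
The next lemma is a version, for marked words, of the classical fact that a
proper system of language equations has only one solution \cite{SS78}.

\begin{lemma}\label{fixpoint}
$\Phi(g)=g$ iff $g=f$.
\end{lemma}
\begin{proof}
By induction on $j$, the $t$-th letter of $f_{b_j}(\cdots f_{b_1}(w)\cdots)$ is
marked iff some suffix of $d_1\ldots d_{t-1}$ begins with a letter marked in $w$
and spells a word of $L_{b_1}\cdots L_{b_j}$. So, for $g=f$, the condition
displayed in (ii) says that some suffix of $w$ begins with a marked letter and
spells a word of $L_{b_1}\cdots L_{b_k}$. The words of $L_a$ of length at least
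$2$ are exactly the words of these products, for the RIAs considered in (ii).
The words of length $1$ are covered by (i). Hence $\Phi(f)=f$.

Now let $\Phi(g)=g$. Let $\mu(w)$ be the length of the suffix of $w$ that starts
at its first marked letter, and $\mu(w)=0$ if there is no mark. A letter is
marked in $f_b(w)$ only if an earlier letter is marked in $w$. Therefore
\begin{equation}\label{mu}
\mu(f_b(w))\le\max(0,\mu(w)-1).
\end{equation}
We prove $g(w)=f(w)$ by induction on $\mu(w)$. If $\mu(w)=0$, both sets are
empty. Let $\mu(w)>0$. The proper prefixes of $w$ have smaller $\mu$, so
$g_{b_1}(w)=f_{b_1}(w)$. By (\ref{mu}), this word and all its prefixes have
smaller $\mu$ than $w$, so $g$ and $f$ agree on them. Repeating the argument for
$b_2,\ldots,b_{k-1}$ shows that (ii) has the same truth value for $g$ and for
$f$. Thus $g(w)=\Phi(g)(w)=\Phi(f)(w)=f(w)$. \qed
\end{proof}

\begin{lemma}\label{refute}
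Given an automaton with $n$ states computing a function $g$, one can find in time
polynomial in $n$ a word $z$ such that $g(z)\ne f(z)$.
\end{lemma}
\begin{proof}
For each RIA $b_1\ldots b_k\sqsubseteq c$ of $\R$ with $k\ge2$, run $k$ copies of
the automaton simultaneously. The first copy reads the input. Copy $j+1$ reads
the same letters, but a letter is marked for it iff $b_j$ is in the output of
copy $j$ just before that letter is read. The output of copy $k$ then decides the
condition displayed in (ii). If we also record the last letter, and whether a mark
has been seen, we obtain an automaton computing $\Phi(g)$. It has
$O(n^{\ell})$ states, where $\ell$ is the total length of the left-hand sides of
$\R$.

Since $g\ne f$, Lemma~\ref{fixpoint} gives $g\neq\Phi(g)$. A breadth-first search
in the product of the two automata finds a word $w$, of length $O(n^{\ell+1})$,
with $g(w)\ne\Phi(g)(w)$. Evaluating $\Phi(g)(w)$ by its definition consults $g$
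on $O(|w|+1)$ words, each of length at most $|w|$. If $g$ agreed with $f$ on all
these words and on $w$, we would have
\[
\Phi(g)(w)=\Phi(f)(w)=f(w)=g(w).
\]
So one of them is the required $z$, and we find it by computing $f$. \qed
\end{proof}

\subsection{Constructing the codes}

We grow a binary decision tree $\DT$, as in \cite{KV94}. Each internal node $v$
carries a \emph{test} $(a,e)$, with $a\in\Sigma$ and $e\in\Sigma^*$ unmarked, and
has two children $v0$ and $v1$. A word $x\in\Delta^*$ is \emph{sifted} from the
root to a leaf: at $v$ it moves to $v1$ if $a\in f(xe)$, and to $v0$ otherwise.
Every node $v$ receives, when it is created, a \emph{representative} $x_v$ whose
sifting passes through $v$. Step (c) below is the analysis of counterexamples
of \cite{RS93}.

\begin{procedure}\label{grow}
\emph{Grow-Tree}
\begin{enumerate}
\item Let $\DT$ consist of one leaf, with the empty word $\varepsilon$ as its
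representative.
\item For $i=0,1,2,\ldots$ perform the following round.
\begin{enumerate}
\item Form the automaton whose states are the leaves of $\DT$. The initial state
is the leaf with representative $\varepsilon$. The output of $v$ is $f(x_v)$, and
the letter $d$ leads from $v$ to the leaf reached by sifting $x_vd$. Let $g$ be
the function computed.
\item By Lemma~\ref{refute}, find $z=d_1\ldots d_m$ and $a\in\Sigma$ such that $a$
belongs to exactly one of $g(z)$ and $f(z)$.
\item Let $y_t$ be the representative of the state reached on $d_1\ldots d_t$.
Take the least $t\ge1$ such that $a$ belongs to exactly one of
\[
f(y_{t-1}d_t\,d_{t+1}\ldots d_m)\quad\text{and}\quad f(y_t\,d_{t+1}\ldots d_m).
\]
Let $e$ be the word spelled by $d_{t+1}\ldots d_m$, and let $v_i$ be the leaf with
representative $y_t$.
\item Give $v_i$ the test $(a,e)$ and two children. Make each of $y_{t-1}d_t$ and
$y_t$ the representative of the child to which it is sifted.
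\end{enumerate}
\end{enumerate}
\end{procedure}

All choices are made in some fixed deterministic way. Let us check that every
round can be carried out. The set $f(y_td_{t+1}\ldots d_m)$ equals $f(z)$ for
$t=0$ and $g(z)$ for $t=m$, so the index required in (c) exists. By the
definition of the transitions, both $y_{t-1}d_t$ and $y_t$ are sifted to $v_i$.
For every word $x$ we have
\[
f(x\,d_{t+1}\ldots d_m)=f(xe)\cup f(d_{t+1}\ldots d_m),
\]
according to whether the marked letter starting the suffix lies in $x$ or not.
Since $a$ is missing from one of the two sets in (c), it is not in
$f(d_{t+1}\ldots d_m)$. Hence the test $(a,e)$ separates the two words, as (d)
requires. Moreover, the representative of $v_i$ passes to one of its children,
so some leaf always has representative $\varepsilon$.

At the beginning of round $i$ there are $i+1$ leaves, and all representatives
have length at most $i$. By Lemma~\ref{refute}, the test created in round $i$
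has length polynomial in $i$. Therefore rounds $0,\ldots,i$ take time polynomial
in $i$.

With each node $v$ of $\DT$ we associate a graph $T_v$ with a distinguished
vertex, its \emph{root}. It consists of two parts that share only the root:
\begin{itemize}
\item[-] a directed path that \emph{ends} at the root and has one edge for each
letter of $x_v$. The source of an edge is in $\p{Beg}$ iff the corresponding
letter is marked;
\item[-] a tree of prefixes, directed \emph{away} from the root. For each test
$(a,e)$ at a node $u$ such that $v$ is $u0$ or a descendant of $u0$, it contains
the path spelling $e$, and the last vertex of this path is in $\p{End}_a$.
\end{itemize}
If directions are ignored, $T_v$ is a rooted tree in which every vertex has at
most $|\Sigma|+1$ children.

\begin{lemma}\label{cells}
Every $T_v$ is safe. If $v$ and $v'$ are incomparable in $\DT$, then no safe graph
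receives homomorphisms from $T_v$ and $T_{v'}$ that agree on the roots.
\end{lemma}
\begin{proof}
A walk from $\p{Beg}$ to $\p{End}_a$ in $T_v$ spells a suffix of $x_ve$ that
begins with a marked letter, where $(a,e)$ is one of the tests used in the second
part. The sifting of $x_v$ passes through $v$, so $a\notin f(x_ve)$ and the word
spelled is not in $L_a$.

Let $u$ be the last common ancestor of $v$ and $v'$, with test $(a,e)$. Say that
$v$ lies in the subtree of $u0$ and $v'$ in that of $u1$. Then $a\in f(x_{v'}e)$.
So a final portion of the incoming path of $T_{v'}$, followed by the path $e$ of
$T_v$, leads from $\p{Beg}$ to $\p{End}_a$ and spells a word of $L_a$. \qed
\end{proof}

We cannot use the trees $T_v$ themselves as codes, because we do not know which
leaves will be split later, and so cannot choose an infinite antichain of $\DT$
as we go. Pairs of siblings avoid this difficulty. The \emph{code} of
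$i\in\mathbb N$ is the graph
\[
K_i=T_{v_i0}+T_{v_i1},
\]
with its two roots taken in this order. A pair of vertices of a graph $G$
\emph{carries} $i$ if it is the image of the pair of roots under some
homomorphism from $K_i$ to $G$.

\begin{lemma}\label{codes}
The code $K_i$ is safe and can be computed in time polynomial in $i$. In a safe
graph, a pair of vertices carries at most one number.
\end{lemma}
\begin{proof}
Only the last claim remains to be proved. Let $i\ne j$, so that $v_i\ne v_j$. If
$v_i$ and $v_j$ are incomparable, then so are $v_i0$ and $v_j0$. Otherwise we may
assume that $v_j$ lies in the subtree of $v_i\beta$, for some $\beta\in\{0,1\}$.
Then, for $\gamma=1-\beta$, the nodes $v_i\gamma$ and $v_j\gamma$ are incomparable.
In both cases Lemma~\ref{cells} applies to one of the two components of the
pair. \qed
\end{proof}

\section{Defining the successor relation}\label{successor}

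We now write a Datalog program that recognizes the codes of consecutive numbers.
To recognize $K_i$ and $K_{i+1}$ it has to run Procedure~\ref{grow} for a time
polynomial in $i$. By Fact~\ref{ptime}, this requires only the successor relation
on $\{0,\ldots,i\}$, which the program has already derived.

For $i\ge1$, let $D_i=K_i+K_{i+1}$. This is a union of four rooted trees, of size
polynomial in $i$. Fix $h$ such that $D_i$ has at most $(i+1)^h$ vertices for all
$i\ge1$. In polynomial time, name the vertices of $D_i$ by distinct tuples
$\vec\jmath\in\{0,\ldots,i\}^h$, and order the children of each vertex by their
names.

The \emph{shape} of a vertex records its unary relations, together with the
sequence of the labels and directions of the edges that join it to its children.
Since degrees are bounded, there are finitely many shapes. A shape $\sigma$ with
$k$ children is described by a conjunction $\sigma(u,u_1,\ldots,u_k)$ of
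extensional atoms. Consider the following relations on $\mathbb N$, where $i\ge1$:
\begin{itemize}
\item[-] $\p{Roots}(i,\vec\jmath_1,\ldots,\vec\jmath_4)$ holds iff
$\vec\jmath_1,\vec\jmath_2$ name the roots of $K_i$, and
$\vec\jmath_3,\vec\jmath_4$ those of $K_{i+1}$, in $D_i$;
\item[-] $\p{Shape}_\sigma(i,\vec\jmath,\vec\jmath_1,\ldots,\vec\jmath_k)$ holds
iff $\vec\jmath$ names a vertex of $D_i$ of shape $\sigma$, whose children are
named $\vec\jmath_1,\ldots,\vec\jmath_k$ in this order.
\end{itemize}
By Lemma~\ref{codes} and Fact~\ref{ptime}, some arithmetic program $\Pi_0$
defines all these relations, in the sense of Fact~\ref{ptime}.

Let $\Pi$ be any arithmetic program, with intensional predicates distinct from
those of $\Pi_0$. We define a program $\widehat\Pi$ on graphs, in which $\p{Zero}$
and $\p{Succ}$ are intensional. Every variable that ranged over numbers becomes a
\emph{pair} of variables ranging over vertices. In the rules below, $p$, $q$, $i$,
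and the components of the tuples $\vec\jmath$ are such pairs, whereas
$u,u_1,u_2,\ldots$ are single variables. For $n=0,1$, we write $K_n(p)$ for the
conjunction of the facts of $K_n$, with $p$ for the roots and fresh variables
for the other vertices.

The program $\widehat\Pi$ consists of the rules of $\Pi_0\cup\Pi$, with their
variables doubled in this way, and of the following rules, where (\ref{draw}) has
one instance for each shape $\sigma$:
\begin{align}
\p{Zero}(p)&\leftarrow K_0(p),\label{zero}\\
\p{Succ}(p,q)&\leftarrow K_0(p)\wedge K_1(q),\label{one}\\
\p{Tree}(u,i,\vec\jmath)&\leftarrow
 \p{Shape}_\sigma(i,\vec\jmath,\vec\jmath_1,\ldots,\vec\jmath_k)\wedge
 \sigma(u,u_1,\ldots,u_k)\notag\\
 &\qquad\wedge\textstyle\bigwedge_{t=1}^{k}\p{Tree}(u_t,i,\vec\jmath_t),
 \label{draw}\\
\p{Succ}((u_1,u_2),(u_3,u_4))&\leftarrow
 \p{Roots}(i,\vec\jmath_1,\ldots,\vec\jmath_4)\wedge
 \textstyle\bigwedge_{t=1}^{4}\p{Tree}(u_t,i,\vec\jmath_t).\label{succ}
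\end{align}

\begin{lemma}\label{simulation}
An arithmetic program $\Pi$ derives its nullary goal on $\mathbb N$ iff
$\widehat\Pi$ derives that goal on some safe graph.
\end{lemma}
\begin{proof}
Suppose first that $\widehat\Pi$ derives the goal on a safe graph $G$. For a pair
$p$ of vertices, let $[p]$ be the number that $p$ carries, and let $[p]=0$ if it
carries none. This is well defined by Lemma~\ref{codes}, and we extend it to
tuples componentwise. Interpret the intensional predicates on $G$ as follows:
\begin{itemize}
\item[-] $\p{Zero}(p)$ holds iff $[p]=0$, and $\p{Succ}(p,q)$ holds iff
$[q]=[p]+1$;
\item[-] for an intensional predicate $P$ of $\Pi_0\cup\Pi$, the atom $P(\vec p)$
holds iff $\Pi_0\cup\Pi$ derives $P([\vec p])$ on $\mathbb N$;
\item[-] $\p{Tree}(u,i,\vec\jmath)$ holds iff $[i]\ge1$, the tuple $[\vec\jmath]$
names a vertex of $D_{[i]}$, and the subtree rooted at this vertex has a
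homomorphism to $G$ that sends the vertex to $u$.
\end{itemize}
We check that this interpretation satisfies $\widehat\Pi$. Every instance of a
doubled rule becomes, under $[\cdot]$, an instance of the original rule on
$\mathbb N$, and is therefore satisfied. Rules (\ref{zero}) and (\ref{one}) hold by
the definition of carrying. In rule (\ref{draw}), the homomorphisms of the subtrees
of the children and the atoms of $\sigma$ together give a homomorphism of the
subtree of the parent. If the body of (\ref{succ}) holds, then $(u_1,u_2)$ carries
$[i]$ and $(u_3,u_4)$ carries $[i]+1$, so the head holds.

Thus the interpretation contains every fact derived by $\widehat\Pi$ on $G$. In
particular it contains the goal, which means that $\Pi$ derives the goal on
$\mathbb N$.

Conversely, suppose that $\Pi$ derives the goal on $\mathbb N$. The derivation uses
only the numbers up to some $N$. Let $G=K_0+\cdots+K_N$, which is safe, and
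represent each $m\le N$ by the pair $r_m$ of the roots of $K_m$. Rule (\ref{zero})
derives $\p{Zero}(r_0)$. We show by induction on $i<N$ that
$\p{Succ}(r_i,r_{i+1})$ is derived.

For $i=0$, use rule (\ref{one}). Let $i\ge1$. By the induction hypothesis, the
representations of all the facts of $(\{0,\ldots,i\},\p{Zero},\p{Succ})$ are
derived. By Fact~\ref{ptime}, the doubled rules of $\Pi_0$ then derive the
representations of all true $\p{Roots}$- and $\p{Shape}_\sigma$-facts with first
argument $i$. Now $D_i$ is a subgraph of $G$. Working from the leaves upwards, rule
(\ref{draw}) derives $\p{Tree}(u,r_i,\vec\jmath)$ for every vertex $u$ of $D_i$,
where $\vec\jmath$ represents the name of $u$. Rule (\ref{succ}) then derives
$\p{Succ}(r_i,r_{i+1})$, which completes the induction.

The doubled rules of $\Pi$ can now repeat the derivation of the goal on
$r_0,\ldots,r_N$. \qed
\end{proof}

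We can now prove Lemma~\ref{core}, and so complete the proof of
Theorem~\ref{main}.

\begin{proof}[of Lemma~\ref{core}]
Let $M$ be a two-counter machine. Define an arithmetic program $\Pi_M$ with a
binary predicate $Q_s$ for each state $s$. For the initial state $s$, it has the
rule $Q_s(m,n)\leftarrow\p{Zero}(m)\wedge\p{Zero}(n)$. A transition from $s$ to
$s'$ that increments the first counter, decrements it, or finds it equal to zero
gives, respectively, the rule
\begin{align*}
Q_{s'}(m',n)&\leftarrow Q_s(m,n)\wedge\p{Succ}(m,m'),\\
Q_{s'}(m',n)&\leftarrow Q_s(m,n)\wedge\p{Succ}(m',m),\\
Q_{s'}(m,n)&\leftarrow Q_s(m,n)\wedge\p{Zero}(m).
\end{align*}
The second counter is treated in the same way, and the goal follows from
$Q_s(m,n)$ for the halting state $s$. Then $\Pi_M$ derives its goal on $\mathbb N$
iff $M$ halts when started with empty counters, which is undecidable
\cite{Min67}. Since $\Pi_0$ and the rules (\ref{zero})--(\ref{succ}) depend only
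on $\R$, the program $\widehat{\Pi_M}$ is computable from $M$. The claim follows
from Lemma~\ref{simulation}. \qed
\end{proof}

\section{Conclusions}

We have classified the finite sets of inverse-free role chains that can be added,
as one level, to the role axioms of $\sroiq$. Query containment and query emptiness
for Horn ontologies, and finite consistency for $\sroiq$, remain decidable for the
regular sets and for no others. The additional RIAs used in the lower bounds are
non-recursive chains, which involve inverses, together with one symmetric and
transitive role. In particular, every non-regular inverse-free set of chains makes
query containment undecidable already in a Horn fragment of $\dl$.

Two questions remain open. The first concerns inverses inside $\R$. In that case a
walk can enter one branch of a code and come back, so that the proof of
Lemma~\ref{cells} no longer applies. The second concerns consistency over
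unrestricted models. Lemma~\ref{simulation} is about finite derivations, whereas an
infinite model could justify a successor fact by an infinite regress.

\begin{thebibliography}{99}

\bibitem{Ang87}
D.~Angluin, ``Learning regular sets from queries and counterexamples,''
\emph{Information and Computation}, vol.~75, no.~2, pp.~87--106, 1987.

\bibitem{BBLW16}
F.~Baader, M.~Bienvenu, C.~Lutz, and F.~Wolter, ``Query and predicate emptiness in
ontology-based data access,'' \emph{Journal of Artificial Intelligence Research},
vol.~56, pp.~1--59, 2016.

\bibitem{BGM98}
M.~Baldoni, L.~Giordano, and A.~Martelli, ``A tableau calculus for multimodal
logics and some (un)decidability results,'' in \emph{Proc.\ TABLEAUX}, 1998.

\bibitem{Bed23}
B.~Bednarczyk, ``Beyond $\mathcal{ALC}_{\mathrm{reg}}$: Exploring non-regular
extensions of PDL with description logics features,'' in \emph{Proc.\ JELIA}, 2023.

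\bibitem{BLW12}
M.~Bienvenu, C.~Lutz, and F.~Wolter, ``Query containment in description logics
reconsidered,'' in \emph{Proc.\ KR}, 2012.

\bibitem{CNS16}
D.~Cantone, M.~Nicolosi-Asmundo, and D.~F. Santamaria, ``Conjunctive query
answering via a fragment of set theory (extended version),'' arXiv:1606.07337,
2016.

\bibitem{Cou91}
B.~Courcelle, ``Recursive queries and context-free graph grammars,''
\emph{Theoretical Computer Science}, vol.~78, no.~1, pp.~217--244, 1991.

\bibitem{DEGV01}
E.~Dantsin, T.~Eiter, G.~Gottlob, and A.~Voronkov, ``Complexity and expressive
power of logic programming,'' \emph{ACM Computing Surveys}, vol.~33, no.~3,
pp.~374--425, 2001.

\bibitem{Dem01}
S.~Demri, ``The complexity of regularity in grammar logics and related modal
logics,'' \emph{Journal of Logic and Computation}, vol.~11, no.~6, pp.~933--960,
2001.

\bibitem{DdN05}
S.~Demri and H.~de Nivelle, ``Deciding regular grammar logics with converse through
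first-order logic,'' \emph{Journal of Logic, Language and Information}, vol.~14,
no.~3, pp.~289--329, 2005. Theorem numbering as in arXiv:cs/0306117.

\bibitem{FU82}
R.~W. Floyd and J.~D. Ullman, ``The compilation of regular expressions into
integrated circuits,'' \emph{Journal of the ACM}, vol.~29, no.~3, pp.~603--622,
1982.

\bibitem{HKS06}
I.~Horrocks, O.~Kutz, and U.~Sattler, ``The even more irresistible $\sroiq$,'' in
\emph{Proc.\ KR}, 2006.

\bibitem{HS04}
I.~Horrocks and U.~Sattler, ``Decidability of $\mathcal{SHIQ}$ with complex role
inclusion axioms,'' \emph{Artificial Intelligence}, vol.~160, pp.~79--104, 2004.

\bibitem{JS21}
P.~Jan\v{c}ar and J.~\v{S}\'{\i}ma, ``The simplest non-regular deterministic
context-free language,'' in \emph{Proc.\ MFCS}, 2021.

\bibitem{Kaz08}
Y.~Kazakov, ``$\mathcal{RIQ}$ and $\sroiq$ are harder than $\mathcal{SHOIQ}$,'' in
\emph{Proc.\ KR}, 2008.

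\bibitem{Kaz10}
Y.~Kazakov, ``An extension of complex role inclusion axioms in the description
logic $\sroiq$,'' in \emph{Proc.\ IJCAR}, 2010.

\bibitem{KV94}
M.~J. Kearns and U.~V. Vazirani, \emph{An Introduction to Computational Learning
Theory}. MIT Press, 1994.

\bibitem{LLS07}
C.~L\"oding, C.~Lutz, and O.~Serre, ``Propositional dynamic logic with recursive
programs,'' \emph{Journal of Logic and Algebraic Programming}, vol.~73,
pp.~51--69, 2007.

\bibitem{Min67}
M.~L. Minsky, \emph{Computation: Finite and Infinite Machines}. Prentice-Hall,
1967.

\bibitem{Pap85}
C.~H. Papadimitriou, ``A note on the expressive power of Prolog,'' \emph{Bulletin
of the EATCS}, vol.~26, pp.~21--23, 1985.

\bibitem{Pra05}
I.~Pratt-Hartmann, ``Complexity of the two-variable fragment with counting
quantifiers,'' \emph{Journal of Logic, Language and Information}, vol.~14, no.~3,
pp.~369--395, 2005.

\bibitem{RS93}
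R.~L. Rivest and R.~E. Schapire, ``Inference of finite automata using homing
sequences,'' \emph{Information and Computation}, vol.~103, no.~2, pp.~299--347,
1993.

\bibitem{SS78}
A.~Salomaa and M.~Soittola, \emph{Automata-Theoretic Aspects of Formal Power
Series}. Springer, 1978.

\bibitem{Shm93}
O.~Shmueli, ``Equivalence of Datalog queries is undecidable,'' \emph{Journal of
Logic Programming}, vol.~15, no.~3, pp.~231--241, 1993.

\bibitem{Sto74}
L.~J. Stockmeyer, ``The complexity of decision problems in automata theory and
logic,'' Ph.D. dissertation, MIT, 1974.

\bibitem{ZKL17}
G.~Zetzsche, D.~Kuske, and M.~Lohrey, ``On Boolean closed full trios and rational
Kripke frames,'' \emph{Theory of Computing Systems}, vol.~60, no.~3,
pp.~438--472, 2017.

\end{thebibliography}
\end{document}
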